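# Baseline Limits of Convex LRMR based Passive SAR Imaging in a Single-Frequency Far-Field Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank matrix recovery (LRMR) forms a passive synthetic aperture radar (SAR) image by minimizing the trace of a positive semi-definite matrix that fits the cross-correlation of two receivers. Mason and Yazıcı found that separated receivers perform better than co-located ones. We ask how large the separation can be. Our model has one frequency, plane waves, a complex scene, and two receivers on a common track with a constant angular baseline. The critical baseline is the wavelength divided by the along-track length of the scene.

Our main result is a lower bound for large uniform grids. Fix any fraction above two thirds. At every baseline from that fraction of the critical value up to the aliasing limit, trace minimization fails on some scene with a bounded number of scatterers. The relative error stays bounded away from zero, however many noiseless samples are taken. Yet, for all but finitely many of these baselines, the data determine every scene up to a global phase.

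The constant two thirds cannot be lowered below one half. At every nonzero baseline below half the critical value, trace minimization recovers every scene whose pixels have distinct along-track coordinates. On a uniform grid of $N$ pixels, $2N-1$ noiseless samples suffice.

## I. Introduction

A passive SAR images the ground with waves emitted by a transmitter that it does not control. Correlating the signals of two receivers removes the unknown phase of the waveform, but leaves data that are quadratic in the reflectivity. The LRMR method of [1], [2] handles this by lifting, as in phase retrieval [3], [4]. The unknown becomes a rank-one positive semi-definite (PSD) matrix, which is estimated by trace minimization.

Mason and Yazıcı [1] study this method through the restricted isometry property (RIP) in the high-frequency limit. They compare co-located receivers, which give phaseless data, with separated receivers. Their analysis and simulations both favor separation. The size of the separation does not enter their recovery condition.

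Later work extends the RIP approach to non-convex solvers [5] and to multistatic arrays [6]. These results give sufficient conditions for recovery. Demanet and Jugnon [7] prove stable convex recovery from correlations along a connected graph, using intensities as well as cross-correlations. For specially designed measurements, Chen et al. [8] and Kech [9] show that $5N-6$ real numbers determine every rank-one matrix within the PSD cone. It is also observed in [8] that uniqueness among rank-one matrices need not imply uniqueness in the cone. None of these works determines the receiver separations at which the convex program of [1] succeeds.

In this paper, we locate that limit to within a factor of $4/3$, for a single-frequency plane-wave model with both receivers on one track. Let $\sigma$ be the angular baseline, $\lambda$ the wavelength, $L$ the along-track length of the scene, and $\sigma_c=\lambda/L$. For noiseless data from a uniform grid of $N$ pixels, we prove the following.

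- If $0<\sigma<\sigma_c/2$, trace minimization recovers every scene from $2N-1$ samples (Theorem 4).
- If $(2/3+\epsilon)\sigma_c\le\sigma\le (N-1)\sigma_c/2$ and $N$ is large in terms of $\epsilon>0$, it makes a fixed relative error on some sparse scene (Theorem 7). Larger baselines are aliases of smaller ones.
- The data determine every scene up to a global phase whenever $0<\sigma<\sigma_c$, and at all but finitely many baselines up to the aliasing limit (Theorem 2).

Thus the convex relaxation breaks down strictly before the data become ambiguous. Some separation is necessary, and too much of it destroys exact recovery. We do not determine the exact constant between $1/2$ and $2/3$.

Our analysis works directly with the null space of the lifted map. A matrix in this null space with one negative eigenvalue defines a trigonometric polynomial that cannot be negative at both receiver positions at once. Recovery depends on whether the mean of this polynomial can nevertheless be negative.

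Section II describes the model, and Section III the convex program. Section IV states the baseline limits, and Section V treats noise. Section VI discusses the results, and Section VII concludes. The longer proofs are in the appendices.

## II. Passive Imaging Forward Model

### A. Received Signal Model

We start from the Born model of [1], with flat topography and unit amplitudes. For pixels $\mathbf x_0,\dots,\mathbf x_{N-1}$ with $N\ge2$, a transmitter at $\mathbf y$ and a receiver at $\boldsymbol\gamma$, the signal at frequency $\omega$ is

$$\sum_k \tilde\rho(\mathbf x_k)\,e^{-i\omega(|\mathbf y-\mathbf x_k|+|\mathbf x_k-\boldsymbol\gamma|)/c_0}.$$

The reflectivity $\tilde\rho$ may be complex. We make three assumptions throughout.

1. A single frequency $\omega=2\pi c_0/\lambda$ is used.
2. The range $|\mathbf x-\boldsymbol\gamma|$ is replaced by its plane-wave form $|\boldsymbol\gamma|-\hat{\boldsymbol\gamma}\cdot\mathbf x$, where $\hat{\boldsymbol\gamma}=\boldsymbol\gamma/|\boldsymbol\gamma|$.
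3. The receivers are at $\boldsymbol\gamma(s)$ and $\boldsymbol\gamma(s+\sigma)$. The ground projection of $\hat{\boldsymbol\gamma}(s)$ is $s\mathbf e+u_0\mathbf e^\perp$, for a constant $u_0$ and orthonormal horizontal vectors $\mathbf e,\mathbf e^\perp$.

At constant altitude this track is a hyperbola, or a straight overflight if $u_0=0$.

Put $t_k=\mathbf e\cdot\mathbf x_k$, $\xi=\omega s/c_0$ and $\tau=\omega\sigma/c_0$. We assume that the $t_k$ are distinct, and set $L=\max t_k-\min t_k$. After the known range phase is removed, the two receivers record $f(\xi)$ and $f(\xi+\tau)$, where

$$f(\xi)=\sum_{k=0}^{N-1}\rho_k e^{it_k\xi}.\tag{1}$$

Here $\rho_k$ is $\tilde\rho(\mathbf x_k)$ times a unimodular factor that does not depend on $s$. Note that

$$L\tau=2\pi\sigma/\sigma_c,\qquad \sigma_c=\lambda/L.\tag{2}$$

We call $\sigma_c$ the *critical baseline*, after the analogous quantity in radar interferometry [10].

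### B. Model for Correlated Measurements

We identify an $N\times N$ Hermitian matrix $X$ with its kernel

$$X(\xi,\eta)=\sum_{k,l}X_{kl}e^{i(t_k\xi-t_l\eta)}=a(\xi)^HXa(\eta),\qquad a(\xi)_k=e^{-it_k\xi}.$$

For a sampling set $\Xi$, the lifted forward map is

$$\mathcal FX=\big(X(\xi,\xi+\tau)\big)_{\xi\in\Xi}.\tag{3}$$

The cross-correlations $f(\xi)\overline{f(\xi+\tau)}$ are the entries of $\mathcal F(\rho\rho^H)$. We write $\langle g\rangle$ for the mean of a finite exponential sum $g$. In particular, $\operatorname{Tr}X=\langle X(\xi,\xi)\rangle$.

### C. Discretized Model

We say that the grid is *uniform* if the $t_k$ are equally spaced. This includes two-dimensional scenes. For an $n\times n$ square grid of spacing $\Delta$, the heading $\mathbf e=(n,1)/\sqrt{n^2+1}$ gives $N=n^2$ coordinates with spacing $\Delta/\sqrt{n^2+1}$.

On a uniform grid we take this spacing as the unit of length, so that $t_k=k$ and $L=N-1$. Then $\tau$ matters only modulo $2\pi$, and changing its sign exchanges the receivers. It is therefore enough to consider $0\le\tau\le\pi$. We call $\tau=\pi$ the aliasing limit.

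We call $\Xi$ *complete* if it contains an interval, or if the grid is uniform and $\Xi$ contains $2N-1$ points that are distinct modulo $2\pi$. In either case $\mathcal FX$ determines $X(\xi,\xi+\tau)$ for all real $\xi$.

## III. LRMR based Image Reconstruction

### A. Optimization based Imaging

The convex program, called $\mathrm P_3$ in [1], is

$$\mathrm P:\quad \text{minimize }\operatorname{Tr}X\quad\text{s.t.}\quad \mathcal FX=\mathcal F(\rho\rho^H),\quad X\succeq0.$$

We say that $\mathrm P$ *recovers* $\rho$ if $\rho\rho^H$ is its only solution.

**Definition 1.** A Hermitian matrix $H$ is *admissible for $\tau$* if it has at most one negative eigenvalue and $H(\xi,\xi+\tau)=0$ for all real $\xi$.

### B. Recovery Criteria

The following null space criterion is standard; compare [9], [11]. We write $\|H\|$ for the operator norm.

**Lemma 1.**

(a) *If $\Xi$ is complete and every nonzero admissible matrix has positive trace, then $\mathrm P$ recovers every scene.*

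(b) *Let $H$ be admissible with $\operatorname{Tr}H<0$, and put $c=|\operatorname{Tr}H|/\|H\|$. There is a scene $\rho\ne0$, supported on the nonzero rows of $H$, such that for every $\Xi$ each solution $\hat X$ of $\mathrm P$ satisfies*

$$\operatorname{Tr}\hat X\le(1-c)\|\rho\|^2,\qquad \|\hat X-\rho\rho^H\|_F\ge c\|\rho\|^2.\tag{4}$$

*Proof.* (a) If $X$ is feasible, then $X-\rho\rho^H$ is PSD on $\rho^\perp$ and hence admissible. So $\operatorname{Tr}X>\|\rho\|^2$ unless $X=\rho\rho^H$.

(b) Split $H$ into its positive and negative parts, $H=X-\rho\rho^H$. Then $X$ is feasible for the scene $\rho$, and $\|\rho\|^2\le\|H\|$. This gives the first inequality. The second follows by evaluating the form $\rho\rho^H-\hat X$ at $\rho/\|\rho\|$. ∎

To tell failure of $\mathrm P$ from ambiguity in the data, we first settle when the data are ambiguous. The rotation argument is similar to those of Jaming [12] and of Bodmann and Hammen [13].

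**Theorem 2.** *Let the grid be uniform and $\Xi$ complete. The data determine every $\rho\in\mathbb C^N$ up to a global phase if and only if $e^{ik\tau}\ne1$ for $k=1,\dots,N-1$.*

*Proof.* See Appendix A. ∎

The condition fails at $\tau=0$. It holds for $0<\sigma<\sigma_c$, and it excludes only finitely many $\tau\in[0,\pi]$.

## IV. Baseline Limits for LRMR based Passive SAR Imaging

### A. Exact Recovery at Short Baselines

Let $H$ be admissible and put $g(\xi)=H(\xi,\xi)$. On the vectors $a(\xi)$ and $a(\xi+\tau)$, the form $H$ has the matrix $\operatorname{diag}(g(\xi),g(\xi+\tau))$. This matrix cannot be negative definite, so

$$\max\{g(\xi),g(\xi+\tau)\}\ge0\quad\text{for all }\xi.\tag{5}$$

We need to deduce that $\langle g\rangle\ge0$. Statements of this kind are dual to the existence of positive quadrature rules on scattered nodes [14], [15]. We prove the version that we use.

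**Lemma 3.** *Let $D\ge1$ and $0<D\tau<\pi$. If a real trigonometric polynomial $g$ of degree at most $D$ satisfies (5), then*

$$\langle g\rangle\ge\cos(D\tau/2)\,\langle|g|\rangle.$$

*The same holds with $\langle|g|\rangle$ replaced by the average of $|g|$ over $M>D$ equally spaced points of the circle.*

*Proof.* See Appendix B-A. ∎

**Theorem 4.** *Let the $t_k$ be any distinct real numbers and let $\Xi$ be complete. If $0<\sigma<\sigma_c/2$, that is, $0<L\tau<\pi$, then $\mathrm P$ recovers every $\rho\in\mathbb C^N$.*

*Proof.* See Appendix B-B. ∎

### B. Failure at Long Baselines

From here on the grid is uniform. To apply Lemma 1(b), we need admissible matrices of negative trace. We obtain them from the classical fact that a negated squared Euclidean distance is conditionally positive semi-definite [16].

**Lemma 5.** *Let $R$ be a real trigonometric polynomial of degree at most $K$. Let $v$ have frequencies in $\{1,\dots,K+1\}$, and let $h$ have frequencies in $\{0,\dots,D\}$. Suppose that*

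$$|v(\xi+\tau)-v(\xi)|^2=R(\xi)+R(\xi+\tau)\quad\text{for all }\xi.\tag{6}$$

*Then*

$$H(\xi,\eta)=\tfrac12e^{i(K+1)(\xi-\eta)}h(\xi)\overline{h(\eta)}\,\big[R(\xi)+R(\eta)-|v(\xi)-v(\eta)|^2\big]\tag{7}$$

*is the kernel of a matrix of size $D+2K+3$. This matrix is admissible for $\tau$, and $\operatorname{Tr}H=\langle|h|^2R\rangle$.*

*Proof.* See Appendix B-C. ∎

The constant $2/3$ comes from the pair $R=b-\cos q\xi$ and $|h|^2=1+\cos q\xi$. For $0<q\tau\le\pi$, the right side of (6) is nonnegative when $b\ge\cos(q\tau/2)$. The mean $\langle|h|^2R\rangle$ is negative when $b<1/2$. Both can hold once $q\tau>2\pi/3$. The product $|h|^2R$ has degree $2q$, which suggests failure at $(N-1)\tau=4\pi/3$.

However, the size of the matrix in Lemma 5 counts the degree of $R$ twice, so this pair only gives failure beyond $2\pi$. The next lemma removes that loss by moving almost all of the degree of $R$ into $h$. The new $R$ has low degree but imitates the rapid oscillation of the old one on a short arc. This is a form of superoscillation [17].

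**Lemma 6.** *For every $T>4\pi/3$ there are $\theta>0$, a real trigonometric polynomial $R$ of degree $K$, and $h$ with frequencies in $\{0,\dots,D\}$, such that*

$$\min_\xi\,[R(\xi)+R(\xi+\theta)]>0,\qquad\langle|h|^2R\rangle<0,\qquad(D+2K+2)\theta<T.\tag{8}$$

*Proof.* See Appendix B-D. ∎

We can now state the main result.

**Theorem 7.** *Let the grid be uniform and let $\Xi$ be arbitrary.*

(a) *For every $T>4\pi/3$ there are $c>0$ and $n_0$, depending only on $T$, with the following property. If $N\ge n_0$ and*

$$\frac{T}{N-1}\le\tau\le\pi,$$

*then there is a nonzero scene with at most $n_0$ nonzero pixels for which every solution of $\mathrm P$ satisfies (4).*

(b) *If $N\ge6$ and $2\pi/(N-3)<\tau\le\pi$, then for some scene $\rho\rho^H$ is not a solution of $\mathrm P$.*

*Proof.* See Appendix B-E. ∎

By (2), the value $(N-1)\tau=4\pi/3$ corresponds to $\sigma=\frac23\sigma_c$. Part (b) has a weaker threshold but is explicit in $N$.

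## V. Short-Baseline Imaging from Noisy Data

Take $M\ge2N-1$ samples $\xi_p=2\pi p/M$, and let $\tau=2\pi/M$. The two receivers are then exactly one sample apart, and Theorem 4 applies. Suppose that we observe $d$ with $\|d-\mathcal F(\rho\rho^H)\|_2\le\varepsilon$.

**Theorem 8.** *In this setting, suppose that no $f(\xi_p)$ vanishes, and put*

$$\kappa=\frac{\max_p|f(\xi_p)|^2}{\min_p|f(\xi_p)|^2}.$$

*Let $\hat X$ minimize the trace subject to $X\succeq0$ and $\|\mathcal FX-d\|_2\le\varepsilon$. Then*

$$\|\hat X-\rho\rho^H\|_F^2\le\frac{2\kappa M^2}{\cos(\pi(N-1)/M)}\,\varepsilon\,\|\rho\|^2.$$

*Proof.* See Appendix C. ∎

The proof first uses Lemma 3 to control the intensities, which are not measured. It then applies a graph Poincaré inequality in the manner of [7].

If the pixels are i.i.d. circular complex Gaussian, each $|f(\xi_p)|^2$ is exponentially distributed. A union bound then gives $\kappa\le(M/\beta)\log(M/\beta)$ with probability at least $1-2\beta$. For such scenes the constant in Theorem 8 is polynomial in $M$.

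## VI. Discussion

**Relation to the RIP analysis.** Our geometry lies outside the stationary phase argument of [1]. When $t_k-t_{k'}=t_l-t_{l'}$, the phase in that argument does not depend on slow time, so its stationary points are degenerate. The dependence on frequency is also different. With the grid and $\sigma$ fixed, $\tau$ grows with $\omega$. Raising the frequency can therefore move a system from the range of Theorem 4 into that of Theorem 7.

**Number of samples.** An RIP with a small constant cannot give the sample count of Theorem 4. With $M$ samples, a unit point scatterer has data of norm $\sqrt M$. For $\xi\in\Xi$, the complex rank-one matrix $a(\xi)a(\xi+\tau)^H/N$ has unit norm and one sample equal to $N$. These two data norms are comparable only if $M$ is at least of order $N^2$. Theorem 4 uses $4N-2$ real numbers, and $4N-O(\log N)$ are needed for uniqueness alone [18].

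**Worst-case noise.** Some dependence on the scene is unavoidable in Theorem 8. Consider the scenes $\rho_\pm$ with

$$f_\pm(\xi)=(1+e^{i\xi})^{N-1}\pm(1-e^{i\xi})^{N-1}.$$

They have disjoint supports. Since $f_\pm(0)=2^{N-1}$, we have $\|\rho_\pm\|^2\ge4^{N-1}/N$. Their data differ only in the cross terms, and hence by at most $4(2+2\sin(\tau/2))^{N-1}$ at each sample. At short baselines this is exponentially small relative to $\|\rho_\pm\|^2$. The mechanism is the familiar instability of phase retrieval for signals with two separated components [19].

**An example.** Take the $11\times11$ grid with 10 m spacing and the 760 MHz carrier used in [1], with the heading of Section II-C. Then $L\approx109$ m and $\sigma_c\approx3.6\times10^{-3}$. Every scene is recovered from 241 samples if $0<\sigma\le1.8\times10^{-3}$. By Theorem 7(b), some scene is not recovered if $3.7\times10^{-3}\le\sigma\le0.21$. These figures presume plane waves, and thus longer ranges than those simulated in [1].

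**Limitations.** Theorem 7 concerns worst-case scenes, and its constant $c$ may be very small when $T$ is close to $4\pi/3$. Bandwidth and wavefront curvature change the null space of $\mathcal F$, and we make no claim about models that exploit them.

## VII. Conclusion

In the single-frequency plane-wave model, on large uniform grids, the largest baseline below the aliasing limit at which trace minimization recovers all scenes lies between $\frac12\sigma_c$ and $(\frac23+o(1))\sigma_c$. The first positive baseline at which the data are ambiguous is $\sigma_c$. The limit therefore comes from the convex relaxation. The exact constant remains open, as does the question of whether a weighted trace can raise it.

## Appendix A: Proof of Theorem 2

If $e^{ik\tau}=1$ for some $1\le k\le N-1$, then unit scatterers at pixels $0$ and $k$ give the same data.

Now suppose that there is no such $k$, and let $f$ and $\tilde f$ give the same data. If one of them is zero, so is the other. Otherwise $\Phi=f/\tilde f$ is a rational function of $z=e^{i\xi}$ of degree at most $N-1$. With $\zeta=e^{i\tau}$, it satisfies

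$$\Phi(z)\overline{\Phi(\zeta z)}=1$$

at all but finitely many points of the unit circle. If $\Phi$ is constant, it is unimodular and we are done.

Suppose that $\Phi$ is not constant. Applying the identity twice gives $\Phi(\zeta^2z)=\Phi(z)$. So $\zeta^2$ has finite order $q$, and $\Phi(z)=\Psi(z^q)$ for a rational $\Psi$ with $q\deg\Psi\le N-1$. The hypothesis rules out $\zeta^q=1$, so $\zeta^q=-1$. Since $\zeta^{2q}=1$, it also rules out $\deg\Psi\ge2$.

Thus $\Psi$ is a Möbius map with $\Psi(w)\overline{\Psi(-w)}=1$ for $|w|=1$. By analytic continuation,

$$\Psi(-1/\bar w)=1/\overline{\Psi(w)}$$

on the Riemann sphere. Choose $w$ with $\Psi(w)=1$. Then $\Psi(-1/\bar w)=1$, and injectivity gives $w=-1/\bar w$. This is impossible. ∎

## Appendix B: Section IV Proofs

### A. Proof of Lemma 3

We may assume that $g\not\equiv0$, so $g$ has finitely many zeros on the circle. By (5), $g$ is positive somewhere. Put $\gamma=\cos(\tau/2)>0$.

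Consider an arc between consecutive sign changes on which $g\le0$, with length $\ell$ and midpoint $\xi_0$. Then $\ell\le\tau$, since otherwise the arc would contain a pair of points violating (5). The function $\cos(\ell/2)-\cos(\xi-\xi_0)$ has simple zeros at the ends of the arc and is negative exactly inside it.

Divide $g$ by all these functions. The quotient is a nonnegative trigonometric polynomial. By the Fejér–Riesz theorem, it is a positive constant times a product of factors $|e^{i\xi}-z_j|^2$. Padding with constant factors, we can therefore write $g$ as a product of exactly $D$ factors of the form

$$\alpha-\beta\cos(\xi-\xi_0),\qquad\beta\ge0,\quad\alpha\ge\beta\gamma.$$

Each such factor equals

$$\frac{\alpha/\gamma+\beta}{2}\,[\gamma-\cos(\xi-\xi_0)]+\frac{\alpha/\gamma-\beta}{2}\,[\gamma-\cos(\xi-\xi_0-\pi)],$$

and both coefficients are nonnegative. Moreover,

$$\gamma-\cos(\xi-\xi_0)=2\sin\frac{\xi-\xi_0-\tau/2}{2}\,\sin\frac{\xi-\xi_0+\tau/2}{2}.$$

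Expanding the product gives a finite sum

$$g(\xi)=\sum_jA_j(\xi-\tau/2)A_j(\xi+\tau/2),$$

where each $A_j$ is real and has frequencies in $\{-D/2,-D/2+1,\dots,D/2\}$. Consequently,

$$\langle g\rangle=\sum_j\sum_m|\hat A_j(m)|^2\cos m\tau\ge\cos(D\tau/2)\sum_j\langle A_j^2\rangle.$$

On the other hand,

$$|g(\xi)|\le\tfrac12\sum_j\big[A_j(\xi-\tau/2)^2+A_j(\xi+\tau/2)^2\big].$$

The right side is a trigonometric polynomial of degree at most $D$. Its mean and its average over $M>D$ equally spaced points both equal $\sum_j\langle A_j^2\rangle$. ∎

### B. Proof of Theorem 4

Let $H$ be admissible with $\operatorname{Tr}H\le0$. By Lemma 1(a), it suffices to show that $H=0$.

*Step 1: the function $g(\xi)=H(\xi,\xi)$ vanishes identically.* On a uniform grid this follows from (5) and Lemma 3, because $\langle g\rangle=\operatorname{Tr}H\le0$.

For general $t=(t_k)$ we use rational approximation. Put $G(\phi)=\sum_{k,l}H_{kl}e^{i(\phi_k-\phi_l)}$ for $\phi\in\mathbb R^N$. Admissibility gives

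$$\sum_{t_k-t_l=m}H_{kl}e^{-i\tau t_l}=0\quad\text{for every real }m.\tag{9}$$

Consider the vectors $t'$ that satisfy every relation $t_k-t_l=t_{k'}-t_{l'}$ satisfied by $t$. They form a subspace defined by integer equations, so its rational points are dense in it. Choose a rational $t'$ in this subspace, so close to $t$ that distinct differences remain distinct and that $L'=\max t'_k-\min t'_k$ satisfies $L'\tau<\pi$.

By (9), the vectors $(e^{-i\xi t'_k})_k$ and $(e^{-i\xi t'_k-i\tau t_k})_k$ are orthogonal for the form $H$. As in (5), it follows that

$$\max\{G(\xi t'),G(\xi t'+\tau t)\}\ge0.$$

Put $\tilde g(\xi)=G(\xi t')$ and $\epsilon=\sup_\phi|G(\phi+\tau t)-G(\phi+\tau t')|$. Then $\tilde g+\epsilon$ satisfies (5) and has mean at most $\epsilon$. After rescaling $\xi$ by a common denominator of the $t'_k$, Lemma 3 gives

$$\langle|\tilde g|\rangle\le\epsilon+\epsilon/\cos(L'\tau/2).$$

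The sums $\tilde g$ and $g$ have the same coefficients, and each coefficient has modulus at most $\langle|\tilde g|\rangle$. Letting $t'\to t$ gives $g\equiv0$.

*Step 2: $H=0$.* Suppose not. Since $\operatorname{Tr}H=\langle g\rangle=0$, the matrix $H$ has one negative eigenvalue and $r\ge1$ positive ones. Hence

$$H(\xi,\eta)=\sum_{j=1}^rf_j(\xi)\overline{f_j(\eta)}-f_0(\xi)\overline{f_0(\eta)},$$

with linearly independent $f_0,\dots,f_r$ of the form (1).

Let $F=(f_1,\dots,f_r)/f_0$. Outside a discrete set, $F(\xi)$ and $F(\xi+\tau)$ are unit vectors by Step 1. Their inner product is $1$ by admissibility, so they are equal. In particular,

$$f_1(\xi+\tau)f_0(\xi)-f_1(\xi)f_0(\xi+\tau)\equiv0.$$

The same identity holds for any basis of $\operatorname{span}\{f_0,f_1\}$. Choose a basis whose two elements have different highest frequencies $t_k\ne t_l$. The coefficient of $e^{i(t_k+t_l)\xi}$ is then a nonzero multiple of $e^{it_k\tau}-e^{it_l\tau}$. This is not zero, since $0<|t_k-t_l|\tau<\pi$, and we have a contradiction. ∎

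### C. Proof of Lemma 5

Let $\varphi=R-|v|^2$, which is real and has degree at most $K$. The bracket in (7) equals

$$v(\xi)\overline{v(\eta)}+\overline{v(\xi)}v(\eta)+\tfrac12(\varphi(\xi)+1)(\varphi(\eta)+1)-\tfrac12(\varphi(\xi)-1)(\varphi(\eta)-1).$$

After multiplication by $e^{i(K+1)\xi}h(\xi)$, the functions $v$, $\bar v$ and $\varphi\pm1$ have frequencies in $\{0,\dots,D+2K+2\}$. So $H$ has the stated size, and it is a PSD matrix minus a PSD matrix of rank at most one. By (6), $H(\xi,\xi+\tau)=0$. Finally, $H(\xi,\xi)=|h(\xi)|^2R(\xi)$. ∎

### D. Proof of Lemma 6

We first construct a pair on the real line and then transfer it to the circle. Choose $\delta\in(\frac13,\frac12)$ and $\nu\in(0,\pi)$ with

$$(4\pi+2\nu)\delta<T.\tag{10}$$

Choose $\alpha\in(\frac16,\frac\delta2)$ and put $b=\cos2\pi\alpha$, so that $\cos\pi\delta<b<\frac12$. The function $U(x)=b-\cos2\pi x$ satisfies

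$$U(x)+U(x+\delta)\ge\mu:=2(b-\cos\pi\delta)>0.\tag{11}$$

Let $\psi\ne0$ be a Schwartz function with spectrum in $[-\nu,\nu]$. The nonzero frequencies of $U(x)\cos^2\pi x$ have modulus at least $2\pi>2\nu$. Therefore

$$\int U(x)\cos^2(\pi x)|\psi(x)|^2dx=\tfrac12\big(b-\tfrac12\big)\int|\psi|^2<0.\tag{12}$$

*Step 1: removing all but finitely many sign changes.* Euler's product for the sine gives, for real $u$,

$$\cos2\pi u-\cos2\pi x=2\sin^2(\pi x)\prod_{j\in\mathbb Z}\Big(1-\frac{u^2}{(x-j)^2}\Big).\tag{13}$$

For a positive integer $J$, put $\alpha_j=\alpha\max\{0,1-|j|/J\}$ and

$$U_J(x)=2\sin^2(\pi x)\prod_{j\in\mathbb Z}\Big(1-\frac{\alpha_j^2}{(x-j)^2}\Big).$$

Write $x=k+y$ with $k\in\mathbb Z$ and $|y|\le\frac12$. Then

$$U_J(x)=2\Big(\frac{\sin\pi y}{y}\Big)^2(y^2-\alpha_k^2)\prod_{m\ne0}\Big(1-\frac{\alpha_{k+m}^2}{(y-m)^2}\Big).$$

The factor in front of the product has modulus at most $\pi^2/2$, and every factor in the product lies in $(0,1]$. Replacing each $\alpha_{k+m}$ by $\alpha_k$ therefore changes the product by at most

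$$\sum_{m\ne0}\frac{|\alpha_{k+m}^2-\alpha_k^2|}{(|m|-\frac12)^2}\le\sum_{m\ne0}\frac{\min\{1,|m|/J\}}{(|m|-\frac12)^2}.$$

This tends to zero as $J\to\infty$. By (13),

$$U_J(x)=\cos2\pi\alpha_k-\cos2\pi x+o(1)\quad\text{uniformly in }x.$$

It follows that the $U_J$ are uniformly bounded and converge pointwise to $U$. Since $\alpha_k\le\alpha$, we also have $U_J\ge U-o(1)$ uniformly. By (11), (12) and dominated convergence, we can fix $J$ so that

$$U_J(x)+U_J(x+\delta)\ge\mu/2\ \ \text{for all }x,\qquad I:=\int U_J(x)\cos^2(\pi x)|\psi(x)|^2dx<0.\tag{14}$$

*Step 2: splitting off a polynomial.* For an integer $n>J$ we have $U_J=QE^2$, where

$$Q(x)=2\pi^2(x^2-\alpha^2)\prod_{1\le|j|\le n}\frac{(x-j)^2-\alpha_j^2}{j^2},\qquad E(x)=\prod_{j>n}\Big(1-\frac{x^2}{j^2}\Big).$$

The polynomial $Q$ is even, has degree $4n+2$, and is nonnegative for $|x|\ge J$. As $n\to\infty$, $E\to1$ locally uniformly. By (14), we can fix $n$ so that

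$$Q(x)+Q(x+\delta)\ge\mu/4\quad\text{for }|x|\le2J+1.\tag{15}$$

The entire function $E$ is $\sin\pi x$ divided by a polynomial. It has exponential type $\pi$ and is bounded on $\mathbb R$, so its spectrum lies in $[-\pi,\pi]$ and all its derivatives are bounded. Hence

$$h_0(x)=E(x)\cos(\pi x)\psi(x)$$

is a Schwartz function with spectrum in $[-2\pi-\nu,2\pi+\nu]$. It satisfies $\int|h_0|^2Q=I<0$.

*Step 3: passing to the circle.* For $0<\epsilon\le1$, put $\theta=\epsilon\delta$ and

$$R_\epsilon(\xi)=Q\Big(\frac2\epsilon\sin\frac\xi2\Big),\qquad h_\epsilon(\xi)=\sum_{m\in\mathbb Z}h_0\Big(\frac{\xi+2\pi m}{\epsilon}\Big).$$

Since $Q$ is even, $R_\epsilon$ is a trigonometric polynomial. Its degree $K=2n+1$ does not depend on $\epsilon$. By Poisson summation, $h_\epsilon$ is a trigonometric polynomial of degree at most $(2\pi+\nu)/\epsilon$. As $\epsilon\to0$, we have $R_\epsilon(\epsilon x)\to Q(x)$ and $h_\epsilon(\epsilon x)\to h_0(x)$ locally uniformly.

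If $|\xi|\le\pi$ and $R_\epsilon(\xi)<0$, then $|2\sin(\xi/2)|<\epsilon J$, so $|\xi|<2\epsilon J$. Thus $R_\epsilon(\xi)+R_\epsilon(\xi+\theta)$ can be negative only if $\xi=\epsilon x$ modulo $2\pi$ with $|x|\le2J+1$. For small $\epsilon$, (15) excludes this. The sum is therefore nonnegative everywhere.

For $|x|\le\pi/\epsilon$ and $m\ne0$ we have $|x+2\pi m/\epsilon|\ge\max\{|x|,|m|\}$. On this range of $x$, the decay of $h_0$ gives $|h_\epsilon(\epsilon x)|\le C_p(1+|x|)^{-p}$ for every $p$. Also $|R_\epsilon(\epsilon x)|\le C(1+|x|)^{4n+2}$. The constants do not depend on $\epsilon$, so dominated convergence gives

$$\frac{2\pi}{\epsilon}\langle|h_\epsilon|^2R_\epsilon\rangle=\int_{|x|\le\pi/\epsilon}|h_\epsilon(\epsilon x)|^2R_\epsilon(\epsilon x)\,dx\longrightarrow I<0.$$

Multiply $h_\epsilon$ by an exponential to obtain $h$ with frequencies in $\{0,\dots,D\}$, where $D\le(4\pi+2\nu)/\epsilon$. By (10), for small $\epsilon$,

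$$(D+2K+2)\theta\le(4\pi+2\nu)\delta+(2K+2)\epsilon\delta<T.$$

Fix such an $\epsilon$, and let $R$ be $R_\epsilon$ plus a sufficiently small positive constant. All three inequalities in (8) then hold. ∎

### E. Proof of Theorem 7

(a) Decreasing $T$ strengthens the claim, so we may assume that $T\le2\pi$. By Lemma 1(b), it suffices to find for each $\tau$ an admissible matrix with bounded norm, boundedly many nonzero rows, and trace below a negative constant. All bounds must depend only on $T$.

Take $\theta,R,h$ from Lemma 6 and put $n_1=D+2K+3$. The inequalities (8) are strict, so they remain valid for all $\theta'$ in an interval $[\theta_1,\theta_2]$ with $0<\theta_1<\theta_2$. In particular $(K+1)\theta_2<\pi$. Put $\tau_0=\theta_2-\theta_1\in(0,\pi)$.

*The case $\tau\le\tau_0$.* Choose a positive integer $q$ with $\theta'=q\tau\in[\theta_1,\theta_2]$. By the Fejér–Riesz theorem,

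$$R(\xi)+R(\xi+\theta')=|w(\xi)|^2$$

for some $w$ with frequencies in $\{1,\dots,K+1\}$. Define $v$ by $\hat v(m)=\hat w(m)/(e^{im\theta'}-1)$. Then (6) holds with step $\theta'$. The coefficients of $v$ are bounded uniformly in $\theta'$, because $\langle|w|^2\rangle=2\langle R\rangle$ and $\theta_1\le m\theta'<\pi$.

Lemma 5 gives a matrix $H$ of size $n_1$ that is admissible for $\theta'$. Its norm is bounded, and its trace is the fixed negative number $\langle|h|^2R\rangle$.

The kernel $H(q\xi,q\eta)$ places the entries of $H$ on the pixels $0,q,\dots,q(n_1-1)$. These lie in the grid, because

$$q(n_1-1)\le(n_1-1)\theta_2/\tau<T/\tau\le N-1.$$

The resulting $N\times N$ matrix is admissible for $\tau$ and has the same norm and trace as $H$.

*The case $\tau_0\le\tau\le\pi$.* We use a different pair. Let $b=\cos(\tau_0/2)\in(0,1)$ and $R(\xi)=b-\cos\xi$. Since $0\le\cos(\tau/2)\le b$, there are $\alpha\ge\beta\ge0$ with $\alpha^2+\beta^2=2b$ and $\alpha\beta=\cos(\tau/2)$. Then

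$$R(\xi)+R(\xi+\tau)=\big|\alpha e^{i\xi}-\beta e^{i\tau/2}e^{2i\xi}\big|^2.$$

So (6) holds with

$$v(\xi)=\frac{\alpha e^{i\xi}}{e^{i\tau}-1}-\frac{\beta e^{i\tau/2}e^{2i\xi}}{e^{2i\tau}-1}.\tag{16}$$

At $\tau=\pi$ we have $\beta=0$, and the second term is omitted. For $\tau<\pi$, the two coefficients have moduli $\alpha/(2\sin(\tau/2))$ and $1/(4\alpha\sin(\tau/2))$. Both are bounded, since $b\le\alpha^2\le2b$ and $\tau\ge\tau_0$.

Take $h=\sum_{k=0}^{D'}e^{ik\xi}$, with $D'$ so large that $\langle|h|^2R\rangle=b(D'+1)-D'<0$. Lemma 5 gives a matrix of size $D'+5$ with the required bounds, and we pad it with zeros. This proves (a) with $n_0=\max\{n_1,D'+5\}$.

(b) Use $R=b-\cos\xi$ and (16), now with $b=\cos(\tau/2)$ and $\alpha=\beta=\sqrt b$. Let $D=N-5$, and take Fejér's extremal polynomial

$$h(\xi)=\sum_{k=0}^{D}\sin\frac{\pi(k+1)}{D+2}\,e^{ik\xi}.$$

Its coefficients satisfy $h_{k-1}+h_{k+1}=2h_k\cos\frac{\pi}{D+2}$ for $0\le k\le D$, with $h_{-1}=h_{D+1}=0$. Hence

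$$\langle|h|^2R\rangle=\Big(\cos\frac\tau2-\cos\frac{\pi}{N-3}\Big)\langle|h|^2\rangle<0.$$

Lemmas 5 and 1(b) complete the proof. ∎

## Appendix C: Proof of Theorem 8

Let $H=\hat X-\rho\rho^H$, $g(\xi)=H(\xi,\xi)$ and $r(\xi)=H(\xi,\xi+\tau)$. Put $\gamma=\cos(\pi(N-1)/M)>0$. Write $\mathbb E$ for the average over $p$ modulo $M$.

Since $\rho\rho^H$ is feasible, $\operatorname{Tr}H\le0$ and $\|\mathcal FH\|_2\le2\varepsilon$. The frequencies of $r$ lie among $2N-1\le M$ consecutive integers. Parseval's identity and the Cauchy–Schwarz inequality therefore give $\sup|r|\le2\varepsilon$.

On $a(\xi)$ and $a(\xi+\tau)$, the form $H$ has diagonal entries $g(\xi),g(\xi+\tau)$ and off-diagonal entry $r(\xi)$. This matrix is not negative definite, so $g+2\varepsilon$ satisfies (5). Lemma 3 yields

$$\operatorname{Tr}H\ge-2\varepsilon,\qquad\mathbb E|g(\xi_p)|\le2\varepsilon+2\varepsilon/\gamma\le4\varepsilon/\gamma.\tag{17}$$

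Write $\hat X=VV^H$, $y_p=f(\xi_p)$ and $m=\min_p|y_p|^2$. The row vectors $F_p=a(\xi_p)^HV/y_p$ satisfy

$$|F_p|^2=1+\frac{g(\xi_p)}{|y_p|^2},\qquad F_pF_{p+1}^H=1+\frac{r(\xi_p)}{y_p\overline{y_{p+1}}}.$$

Consequently,

$$\mathbb E|F_{p+1}-F_p|^2\le\frac{8\varepsilon/\gamma+4\varepsilon}{m}\le\frac{12\varepsilon}{\gamma m}.$$

The Laplacian of the $M$-cycle has spectral gap $4\sin^2(\pi/M)\ge16/M^2$. Put $F_*=\mathbb EF_p$. Since $\mathbb E\,a(\xi_p)a(\xi_p)^H$ is the identity,

$$\|V-\rho F_*\|_F^2=\mathbb E\,|y_p|^2|F_p-F_*|^2\le\frac{3\kappa M^2\varepsilon}{4\gamma}.$$

The left side is at least the trace of $\hat X$ on $\rho^\perp$. With $u=\rho/\|\rho\|$, (17) and $M\ge3$ give

$$u^H\hat Xu\ge\|\rho\|^2-2\varepsilon-\frac{3\kappa M^2\varepsilon}{4\gamma}\ge\|\rho\|^2-\frac{\kappa M^2\varepsilon}{\gamma}.$$

Finally, $\|\hat X\|_F\le\operatorname{Tr}\hat X\le\|\rho\|^2$, so

$$\|H\|_F^2\le2\|\rho\|^2\big(\|\rho\|^2-u^H\hat Xu\big)\le2\kappa M^2\varepsilon\|\rho\|^2/\gamma.\qquad∎$$
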